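# Bicriteria Traffic Assignment with Random Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-based algorithms for bicriteria traffic assignment rely on equilibria that use few paths. Without congestion, smoothed analysis justifies this: if the tolls are random, then the expected number of paths needed is polynomial. We ask whether the same holds with congestion, and show that it does not. We construct networks with at most $n$ arcs, BPR travel times, and uniformly distributed preferences, such that if every arc receives an independent random toll, then with high probability every equilibrium uses $n^{\Omega(\log n)}$ paths. This matches the worst case. If the preference distribution mixes atoms with a density, and untolled arcs stay untolled, then the bound holds with polynomially bounded data and survives every inverse-polynomial perturbation of the travel times and demands below a stated size. The reason is that equilibrium travel times can carry out computations on the tolls, including one that cancels the noise.

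## 1. Bicriteria Traffic Assignment Problem with Random Tolls

Users of a congested network weigh travel time against tolls, and they do not all use the same weights. Aguirre, Kleywegt, and Monteiro (2026) reduced this bicriteria traffic assignment problem to a finite-dimensional convex problem, for every weight distribution with bounded support. Their Algorithm BTA stores a growing list of paths, and its design rests on the observation that equilibria are sparse. This paper asks whether sparsity can be guaranteed once the data contain some randomness.

We use their model. Each arc $a$ has a toll $s_a\ge0$ and a continuous nondecreasing travel time function $t_a$. Each origin-destination (OD) pair has a fixed demand, made up of infinitesimal users whose weights $w$ have distribution $G$. Given arc flows $x$, let $\tau_a:=t_a(x_a)$. An *equilibrium* is an assignment of users to paths in which almost every user takes a shortest path for the arc costs $\tau+ws$. The threshold conditions of Aguirre et al. describe such an assignment, and their results imply that one exists.

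All OD pairs in our instances share one of two distributions:

- $G_{\rm u}$ is uniform on $[0,1]$.
- $G_{\rm m}$ has mass $1/3$ at $0$, mass $1/3$ at $1$, and mass $1/3$ spread uniformly on $[0,1]$.

*Random tolls* are independent and uniform on $[2,3]$. They are drawn after the rest of the instance is fixed. A *$\delta$-perturbation* multiplies each demand by a factor in $[1-\delta,1+\delta]$, and replaces each $t_a$ by any travel time function between $(1-\delta)t_a$ and $(1+\delta)t_a$.

If travel times are constant, then random tolls make polynomially many paths suffice in expectation. That result allows arbitrary travel times, so one might expect it to cover equilibrium travel times as well. However, it requires them to be independent of the tolls.

**Example 1.** Consider demand $1$, distribution $G_{\rm m}$, and two parallel arcs. Arc 1 has toll $s\in[2,3]$ and $t_1(x)=100x$. Arc 2 is untolled and has $t_2(x)=300x$. In equilibrium, arc 1 carries the fraction $3/4-s/400>2/3$. Thus the users with $w=1$ use both arcs, and $\tau_2-\tau_1=s$. A $0.01$-perturbation changes how these users split, but $\tau_2-\tau_1=s$ still holds exactly. The travel times have copied the toll without error. ∎

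We show that travel times can also compute with the tolls, and can use the result to undo the randomness. Theorems 1 and 2 give the resulting lower bounds, and Proposition 1 gives a matching upper bound.

## 2. Related Literature

Dafermos (1972) considered finitely many user classes. In that case Carathéodory's theorem gives an equilibrium with at most $n+1$ paths per class and OD pair, where $n$ is the number of arcs. Leurent (1993), Dial (1996), and Xie et al. (2026) considered weight distributions with a density. The formulation of Aguirre et al. (2026) also covers mixtures such as $G_{\rm m}$. For the four smooth instances in their sparsity table, they report fewer than six used paths per OD pair on average.

Gusfield (1980) showed that a parametric shortest path problem has $n^{O(\log n)}$ breakpoints, and Carstensen (1983) gave a matching lower bound. Mulmuley and Shah (2001) attained the lower bound with $O(\log^3n)$-bit numbers, and Gajjar and Radhakrishnan (2019) did so on planar graphs. These constructions give uncongested instances with many paths, but they need precisely chosen tolls. Lemma 1 is a variant of their recursion. We need it with $O(\log^2n)$-bit numbers, and therefore prove it.

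Beier and Vöcking (2003) introduced the smoothed analysis of Pareto sets, and Nikolova et al. (2006) gave smoothed bounds for parametric shortest paths. Beier, Röglin, and Vöcking (2007) proved the following result, which is the closest to our question. Consider any subset of $\{0,1\}^n$, one arbitrary objective, and one linear objective whose coefficients are independent, lie in $[-1,1]$, and have densities at most $\phi$. Then the expected number of Pareto-optimal value pairs is $O(n^2\phi)$. Brunsch and Röglin (2015, Section 1.3) pointed out that some coefficients may also be fixed at zero. This is the *zero-preserving* model used in Theorem 2. We know of no earlier smoothed bound, upper or lower, for the number of paths in a congested bicriteria equilibrium.

Lueker (1998) showed that subset sums of random numbers approximate all targets in a range very accurately. We need such subsets to be computable in polynomial time, and for this we use the differencing idea of Karmarkar and Karp (1982).

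Itai (1978) encoded linear programs in multicommodity flows, and Dobkin, Lipton, and Reiss (1979) encoded polynomial-time computation in linear programs. Section 4 is in the same spirit. The new difficulty is that every arc of the computing network is itself subject to noise.

## 3. Travel Times Chosen after the Tolls

In this section we construct travel times that depend on the realized tolls and produce many shortest paths. Section 4 shows that equilibria produce these travel times. All proofs are in the Electronic Companion.

### 3.1. Notation

Throughout, $k$ is a sufficiently large integer, and
$$B:=2^k,\qquad X:=B^{5k}=2^{5k^2},\qquad R:=B^{30}.$$
For arc vectors $\tau$ and $z$, let $\tau(z):=\sum_a\tau_az_a$. A closed walk may traverse arcs in either direction, and its incidence vector counts backward traversals negatively. A *diamond* consists of two internally disjoint two-arc paths, its upper and lower sides, with the same start and the same end.

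For integers $d_1\in\{0,\dots,B-1\}$ and $d_2,\dots,d_k\in\{1,\dots,B-2\}$, the interval
$$\sum_{j=1}^kd_jB^{-j}+B^{-k}\,[1/B,\;1-1/B]$$
is called *good*. The good intervals are disjoint subsets of $(0,1)$. There are at least $B^{k-1}$ of them, and their total length is $(1-2/B)^k$.

A *median program* is a sequence of steps. Each step computes the median of three integer linear combinations of the inputs and the values of earlier steps. Its *size* is the number of inputs and steps plus the sum of the absolute values of all coefficients.

### 3.2. Preliminary Results

**Lemma 1.** *There is a layered network $H_0$ from $u$ to $v$, with $2B$ layers of arcs and at most $2B^4$ arcs, and there are integers $t^*_a,s^*_a\in[-X,X]$, with the following property. Each good interval has its own $u$–$v$ path, which for every $w$ in the interval is shorter than all other $u$–$v$ paths by at least $1/B$ under the costs $t^*+ws^*$.*

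Next we assemble prescribed tolls from random ones. Let $\hat b$ denote $b$ rounded down to a multiple of $2^{-9k^2}$.

**Lemma 2.** *Let $b_1,\dots,b_R$ be independent symmetric random variables in $[-1,1]$ with densities at most $8$. There is a deterministic algorithm, with running time $B^{O(1)}$, that takes $\hat b_1,\dots,\hat b_R$ and a target $y=\hat y\in[-R/200,R/200]$ and returns a set $I$. With probability at least $1-e^{-B}$, for all such targets simultaneously,*
$$\Big|\sum_{r\in I}b_r-y\Big|\le2^{-7k^2}.$$

### 3.3. The Network

Replace each arc of $H_0$ by a *chain*, consisting of $R$ diamonds in series followed by one arc. Also add two internally disjoint paths, with four arcs and two arcs, from $u$ to a new node. Call the resulting network $H$.

Fix a spanning tree of $H$, directed away from $u$, that omits the last arc of the four-arc path and the last arc of the lower side of every diamond. Let $z_0,\dots,z_N$ be its fundamental cycles, each with entry $1$ on its non-tree arc. Here $z_0$ is the four-arc path minus the two-arc path. Let
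$$\sigma:=(s(z_0),\dots,s(z_N)).$$
When the tolls lie in $[2,3]$, we have $\sigma_0\in[2,8]$. This number serves as the unit of measurement.

**Lemma 3.** *There is a median program $P=(P_0,\dots,P_N)$ of size $B^{O(1)}$ such that, for random tolls on $H$, the following holds with probability at least $1-2^{-B/2}$. Suppose that $\tau(z_e)=P_e(\sigma)/X$ for all $e$. Then each good interval has its own $u$–$v$ path, which for every $w$ in the interval is shorter than all other $u$–$v$ paths by at least $1/(BX)$ under the costs $\tau+ws$.*

## 4. The Construction and Its Equilibria

We extend $H$ to a traffic assignment instance in two settings.

- In the *uniform setting*, $G=G_{\rm u}$ and every arc has a toll in $[2,3]$.
- In the *mixed setting*, $G=G_{\rm m}$, the arcs of $H$ have tolls in $[2,3]$, and all other arcs are untolled.

### 4.1. Probes

Let $H^+$ consist of $H$ and some additional diamonds, called *registers*, that start at $u$ and are otherwise disjoint. Then $H^+$ is acyclic, and each of its arcs is the only path from its tail to its head.

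A *probe* adds traffic that reacts to the cost of one closed walk. It is specified by a closed walk $v_0,\dots,v_\ell=v_0$ in $H^+$, a *share* $\bar q\in\{1/4,1/2,3/4\}$, and an integer *strength* $D\ge1$.

Add nodes $o$ and $p_1,\dots,p_\ell=p_0$, and arcs $(v_i,p_i)$ and $(o,p_i)$ for $i=1,\dots,\ell$. Suppose that step $i$ of the walk, from $v_{i-1}$ to $v_i$, uses the arc $(v^-,v^+)$. Let $p^-,p^+\in\{p_{i-1},p_i\}$ be the nodes attached to $v^-,v^+$. Add nodes $f_i,f_i'$ and arcs $(p^-,f_i)$, $(p^+,f_i')$, $(f_i',f_i)$. Finally, add the following two OD pairs, each with demand $2D$.

| OD pair | Long path | Short path |
|---|---|---|
| $(v^-,f_i)$ | $v^-,\,v^+,\,p^+,\,f_i',\,f_i$ | $v^-,\,p^-,\,f_i$ |
| $(o,f_i)$ | $o,\,p^+,\,f_i',\,f_i$ | $o,\,p^-,\,f_i$ |

No arc leads from a probe back to $H^+$. Hence these OD pairs have no other paths, however many probes are attached, and $(u,v)$ acquires no new paths.

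In both settings the long path has at least the toll of the short path. Let $\eta$ be the sum of these toll differences over the $2\ell$ OD pairs of the probe. Then $0\le\eta\le13\ell$. In the mixed setting, $\eta=0$ if the walk uses only registers.

To complete the instance, give each arc of $H^+$ an OD pair from its tail to its head, with demand $1$. Let $c_a\ge1/2$ be the flow on arc $a$ when every probe pair sends its share $\bar q$ along its long path. Let $U$ be the maximum of the number of nodes, the number of arcs, and two plus twice the total demand so far.

Number the nodes consecutively in topological order. For a parameter $K$, let $t_a^0$ be $K$ times the difference between the numbers of the head and the tail of $a$. Use the BPR functions
$$t_a(x):=t_a^0\big(1+0.15\,(x/c_a)^4\big),$$
and add the OD pair $(u,v)$ with demand $1/K$.

**Lemma 4.** *Let $0<\kappa\le1$ and $K\ge100U^{12}/\kappa^2$. In either setting, consider any tolls, any $(1/K)$-perturbation, and any equilibrium. Let $\zeta_j$ be the incidence vector of the walk of probe $j$. Then there are numbers $\lambda_j$ such that the following hold.*

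1. *$\|\sum_j\lambda_j\zeta_j\|_\infty\le\kappa$.*
2. *If $\bar q_j=1/2$ and $D_j=1$, then $|\lambda_j|\le1$, and $\lambda_j=\operatorname{sign}\tau(\zeta_j)$ whenever $|\tau(\zeta_j)|>\eta_j$.*
3. *Suppose that $\bar q_j\in\{1/4,3/4\}$ and $|\lambda_j|+1\le\theta D_j$, with $\theta\le1/12$. Let $w$ be the $\bar q_j$-quantile of $G$. Then $|(\tau+ws)(\zeta_j)|$ is at most $\theta\eta_j$ in the uniform setting, and is zero in the mixed setting.*

### 4.2. From Programs to Equilibria

One may think of $\lambda_j$ as a force that pushes the cost of $\zeta_j$ toward zero. Part 1 of Lemma 4 says that the forces almost balance. Three forces of equal strength that pull a register toward three values can balance only at their median. This lets an equilibrium execute a median program.

**Lemma 5.** *Let $P=(P_0,\dots,P_N)$ be any median program of size $B^{O(1)}$. Registers, probes, and $K$ can be chosen, independently of the tolls and with $B^{O(1)}$ arcs in total, to achieve either of the following.*

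1. *In the uniform setting, the demands and BPR parameters are rationals with $B^{O(1)}$ bits. For all tolls, every equilibrium satisfies $|\tau(z_e)-P_e(\sigma)/X|\le2^{-B}$ for all $e$.*
2. *In the mixed setting, $K$, the demands, and the BPR parameters lie between $B^{-O(1)}$ and $B^{O(1)}$. There is an $\varepsilon\in(0,1]$ such that, for all tolls and all $(1/K)$-perturbations, every equilibrium satisfies $\tau(z_e)=\varepsilon P_e(\sigma)/X$ for all $e$.*

### 4.3. The Number of Used Paths

In the following theorems, $\gamma>0$ is an absolute constant and $n$ is any sufficiently large integer.

**Theorem 1.** *There is an acyclic network with at most $n$ arcs, BPR travel times, weight distribution $G_{\rm u}$, demands and BPR parameters of at most $n$ bits each, and an OD pair $(u,v)$, with the following property. If every arc receives a random toll, then with probability at least $1-e^{-n^\gamma}$, in every equilibrium, no set of $n^{\gamma\log n}$ paths carries more than a fraction $n^{-\gamma}$ of the demand of $(u,v)$.*

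Theorem 1 uses precisely chosen travel time functions and demands. With atoms in the weight distribution, these may be noisy as well.

**Theorem 2.** *There is an acyclic network with at most $n$ arcs, BPR travel times, weight distribution $G_{\rm m}$, all demands, free-flow times, and capacities in $[1/n,n]$, and a designated set of toll roads, with the following property. Suppose that the toll roads receive random tolls and the other arcs are untolled. Then with probability at least $1-e^{-n^\gamma}$, every equilibrium of every $(1/n)$-perturbation uses at least $n^{\gamma\log n}$ paths for a single OD pair.*

The perturbation may be random, or it may be chosen after the tolls are known with the aim of making the equilibrium sparse. On the instances of both theorems, Algorithm BTA generates $n^{\Omega(\log n)}$ paths with high probability. So does every other algorithm that lists the paths of an exact equilibrium.

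The next result shows that these bounds are tight, and that the superpolynomial factor is due only to the congestible arcs.

**Proposition 1.** *Consider any instance with $n$ arcs, each of which is untolled or has a random toll. Suppose that at most $n_0\ge2$ arcs have nonconstant travel time. Then equilibria can be chosen so that the expected number of used paths of each OD pair is at most $n^3\,n_0^{O(\log n_0)}$.*

## 5. Conclusion

Random tolls guarantee sparse bicriteria equilibria without congestion. With congestion they leave the worst-case order $n^{\Theta(\log n)}$ unchanged. An explanation of the sparsity observed in practice must therefore use more than the randomness of the tolls.

The results concern exact equilibria of specially built networks. The pair $(u,v)$ has a small part of the total demand, and in Theorem 2 the flows that we guarantee on the many paths are exponentially small. We do not know whether a polynomial bound holds when every arc has a random toll and, at the same time, all data are polynomially bounded.

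# Electronic Companion

## EC.1. Proofs for Results in Section 3

### Proof of Lemma 1

Let $M:=B^5$. For $|\mu|\le B^{-3}$ we define layered blocks $Q_j(\mu)$, in which the nodes of each layer are labeled with integer *states*. The block $Q_0(\mu)$ is one layer of arcs $i\to i$ with costs $\mu iw$. For $j\ge1$, the block $Q_j(\mu)$ has three parts in series:

- a copy of $Q_{j-1}((2+\mu)B/M)$, with costs multiplied by $M$;
- a layer of arcs $i\to i+d$, for the *increments* $d=0,\dots,B-1$, with costs $d(d+1)-\mu id$;
- a copy of $Q_{j-1}(-2B/M)$, with costs multiplied by $M$.

Both new parameters again have absolute value at most $B^{-3}$.

Let $H_0$ be the part of $Q_k(0)$ reachable from the initial state $0$, which is $u$, followed by a layer of zero-cost arcs into $v$. There are $2B$ layers, and $B-1$ of them change the state. Hence all states lie in $[0,B^2)$, and there are at most $2B^4$ arcs.

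A copy of $Q_j(\mu)$ in $H_0$ has its costs multiplied by $M^{k-j}$, and $M^{k-j}\mu$ is an integer by downward induction on $j$. Thus the arc costs have the form $t_a^*+ws_a^*$, with integer coefficients of absolute value at most $M^k=X$.

Fix $w$ in the good interval with digits $d_1,\dots,d_k$. Let $\rho_0:=w$ and $\rho_j:=B\rho_{j-1}-d_j$. Then $\rho_j\in[1/B,1-1/B]$ for $j=1,\dots,k$. We prove the following by induction on $j$, for every copy of $Q_j(\mu)$ before scaling and every reachable initial state $i$.

- The shortest path from $i$ to the last layer costs $\mu i\rho_j$ plus a term independent of $i$.
- Every other such path costs at least $1/B$ more.
- The increments of the shortest path depend only on $(d_1,\dots,d_j)$, and they determine these digits.

The case $j=0$ is immediate. Let $j\ge1$, and suppose that a path leaves the first copy in state $i'$. If it takes increment $d$ and then crosses the second copy optimally, its remaining cost is, up to a constant,
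$$d(d+1)-\mu i'd-2B(i'+d)\rho_{j-1}.$$
Replacing $d-1$ by $d$ changes this by $2(d-d_j-\rho_j)-\mu i'$. Since $|\mu i'|\le1/B$, the change is at most $-1/B$ for $d\le d_j$, and at least $1/B$ for $d>d_j$. Hence $d_j$ is optimal with margin $1/B$.

The optimal remaining cost is a constant minus $(\mu d_j+2B\rho_{j-1})i'$. It varies by at most $3B^3$ over all states $i'$. A deviation within either copy costs at least $M/B=B^4$. Therefore the shortest path crosses both copies optimally and takes increment $d_j$ between them, and its margin is at least $1/B$.

On this path $i'-i$ does not depend on $i$. Thus the coefficient of $i$ in its cost is
$$(2+\mu)B\rho_{j-1}-\mu d_j-2B\rho_{j-1}=\mu\rho_j.$$
This completes the induction, and $j=k$ gives the lemma. ∎

### Proof of Lemma 2

Let $m:=B^6=4^{3k}$, so that $R=m^5$.

*Differencing.* Given $4^i$ numbers in $[0,\beta]$, sort them, and take the differences of the first and second, the third and fourth, and so on. The differences sum to at most $\beta$. Keep the $4^{i-1}$ smallest, each of which is at most $\beta/4^{i-1}$.

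Start from the absolute values of $m$ numbers in $[-1,1]$, and perform $3k$ such rounds. This gives a nonzero $\chi\in\{-1,0,1\}^m$ whose inner product with the numbers has absolute value at most $2^{-3k(3k-1)}<2^{-8k^2}$.

*Blocks.* For each *level* $l=1,\dots,8k^2$, set aside $m^3$ blocks of $m$ indices, all disjoint. This uses $8k^2m^4\le R/200$ indices. In a block of level $l$, apply differencing to the $b_r$ rounded down to multiples of $2^{-l}$. The resulting inner product is a multiple of $2^{-l}$, so it is zero. Hence the *value* $|\langle\chi,\hat b\rangle|$ of the block is at most $m2^{-l}$.

Next we bound the value from below. Fix an index $r$ of the block and all variables except $b_r$. On each of the $2^{l+1}$ rounding intervals for $b_r$, the vector $\chi$ is constant. If $\chi_r\ne0$ there, then the inequality $|\langle\chi,b\rangle|\le2^{-l}/(64m)$ holds on a subset of length at most $2^{-l}/(32m)$. Thus the probability that this inequality holds and $\chi_r\ne0$ is at most $1/(2m)$.

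Summing over $r$ and allowing for rounding, the block has value at least $2^{-l}/(128m)$ with probability at least $1/2$. By Hoeffding's inequality, except with probability $e^{-m^3/8}$, this holds for at least $m^3/4$ blocks of level $l$. In that case the values at level $l$ sum to at least $m2^{-(l-1)}$.

Each remaining index forms a block of level $0$, with $\chi=1$ and value $|\hat b_r|\le1$. Symmetry and the density bound give $\mathbb E\max\{\pm b_r,0\}\ge1/64$. Hence, except with probability $e^{-\Omega(R)}$, the positive parts and the negative parts of these $\hat b_r$ each sum to at least $R/100$. All these events hold together with probability at least $1-e^{-B}$, and we assume that they do.

*Selection.* Change the sign of each $\chi$, if necessary, so that $\langle\chi,\hat b\rangle\ge0$. Start with $I=\{r:\chi_r=-1\}$. To *switch* a block means to replace its indices with $\chi_r=-1$ by those with $\chi_r=1$. This reduces the *gap* $y-\sum_{r\in I}\hat b_r$ by the value of the block.

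The initial sum is at most $-R/200$, and switching all blocks of level $0$ would make it at least $R/200$. Thus the initial gap is nonnegative and at most the total value of level $0$.

Go through the blocks in order of increasing level, and switch a block whenever its value is at most the current gap. Suppose that at the start of level $l$ the gap is at most the total value of that level. If all its blocks are switched, the gap becomes zero. Otherwise the gap is smaller than the value of a skipped block. In both cases the gap after level $l$ is at most $m2^{-l}$, which gives the assumption for level $l+1$.

The final error is at most $m2^{-8k^2}+R2^{-9k^2}\le2^{-7k^2}$. ∎

### Proof of Lemma 3

Condition on $\sigma_0$, which is independent of the tolls in the chains, and let $\xi_e:=\sigma_e/\sigma_0$. For $e\ge1$, the number $\sigma_e$ is the toll difference of two distinct paths with the same number of arcs, at most $6BR$. Hence $\xi_e$ is symmetric, has density at most $8$, and satisfies $|\xi_e|\le3BR<2^{32k}$.

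Let $\tilde s$ equal $\xi_e$ on the non-tree arc of $z_e$ and zero on the tree. The incidence vector of a $u$–$v$ path equals that of the tree path plus the fundamental cycles of its non-tree arcs. Thus $\tilde s$ and $s/\sigma_0$ differ by the same amount on all $u$–$v$ paths.

*Choice of travel times.* Consider the chain of an arc $a$ of $H_0$. Under $\tilde s$, the upper sides of its diamonds have toll zero. The tolls $b_1,\dots,b_R$ of the lower sides satisfy the assumptions of Lemma 2. By Hoeffding's inequality, the toll $b_0$ of its last arc satisfies $|b_0|\le R/400$, except with probability $e^{-\Omega(R/B)}$.

Apply Lemma 2 with target $s_a^*/X-\hat b_0$, and let the *route* through the chain take the lower sides of the diamonds in $I$. Its toll differs from $s_a^*/X$ by at most
$$2^{-7k^2}+2^{-9k^2}\le\frac1{8B^2X}.$$
Let $F$ equal $t_a^*/X$ on the last arc of each chain $a$, $8BR$ on diamond arcs off the routes, and zero elsewhere.

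Under $F+w\tilde s$ with $w\in[0,1]$, a path that follows the routes has cost within $1/(4BX)$ of $1/X$ times its cost in $H_0$. A path that leaves the routes costs at least $8BR-4B-3BR\ge1$ more than any path that follows them. By Lemma 1, each good interval therefore has its own shortest path, with margin at least $1/(2BX)$.

If $\tau(z_e)=\sigma_0F(z_e)$ for all $e$, then $\tau+ws$ and $\sigma_0(F+w\tilde s)$ differ by the same amount on all $u$–$v$ paths. Since $\sigma_0\ge2$, it remains to find a program with $P_e(\sigma)=\sigma_0XF(z_e)$.

*The program.* Median programs are positively homogeneous. It is therefore enough to compute the integers $XF(z_e)$ from the inputs $(1,\xi_1,\dots,\xi_N)$. A linear combination is a median of three equal terms, and multiplication by $2^i$ takes $i$ doubling steps.

For each $e\ge1$, start from $y:=2^{9k^2}(\xi_e+2^{32k})$. For $i=9k^2+32k,\dots,0$, compute
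$$\beta_i:=\operatorname{med}\{0,\;1,\;2^B(y-2^i)\},\qquad y\leftarrow y-2^i\beta_i.$$
The $\beta_i$ are the binary digits of the integer part of the initial $y$, unless its fractional part is less than $2^{-B}$. This exception has probability at most $8\cdot2^{32k+1}2^{-B}$.

These digits encode $\hat\xi_e$. The integers $XF(z_e)$ are computable from them in time $B^{O(1)}$, and hence by a Boolean circuit of size $B^{O(1)}$. The program simulates this circuit, using $1-\beta$ for negation and $\operatorname{med}\{0,\beta,\beta'\}$ for conjunction. It then assembles each output from the binary digits of its positive and negative parts.

The size is $B^{O(1)}$. The total failure probability is at most $B^{O(1)}2^{-B}\le2^{-B/2}$. ∎

## EC.2. Proofs for Results in Section 4

### Proof of Lemma 4

*Step 1: the arc flows are close to $c$.* Let $x$ be the equilibrium arc flows. Let $x'$ route the perturbed demands with the shares $\bar q_j$ for the probe pairs, and arbitrarily for $(u,v)$. Then $x_a,x'_a,c_a\in[0,U]$ and $|x'_a-c_a|\le U/K$.

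Every path has toll at most $3U$, and all weights lie in $[0,1]$. Thus a used path is at most $3U$ slower than any alternative, and
$$\sum_a\tau_a(x_a-x'_a)\le3U^2.$$
The numbers $t_a(c_a)=1.15\,t_a^0$ are differences of node potentials, and $x$ and $x'$ serve the same demands. Hence $\sum_at_a(c_a)(x_a-x'_a)=0$.

On $[0,U]$ we have $t_a\le4KU^5$, and therefore $|\tau_a-t_a(x_a)|\le4U^5$. Combining these facts gives
$$\sum_a\big(t_a(x_a)-t_a(c_a)\big)(x_a-c_a)\le3U^2+4U^7+4U^7\le11U^7.$$
Since $|x_a^4-c_a^4|\ge c_a^3|x_a-c_a|$, each term on the left is at least $0.15K(x_a-c_a)^2/U$. Thus $|x_a-c_a|\le9U^4/\sqrt K$.

*Step 2: the pairs of a probe move together.* Fix a probe. Let $A_i$ and $A_i'$ be the incidence vectors of the long path minus the short path for the pairs $(v^-,f_i)$ and $(o,f_i)$. Let $\omega_i=1$ if step $i$ is forward, and $\omega_i=-1$ otherwise. In the following sum all entries outside $H^+$ cancel:
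$$\sum_i\omega_i(A_i-A_i')=\zeta.\tag{1}$$

Let $q_i,q_i'$ be the equilibrium fractions on the two long paths. Put $\alpha_i:=2D(q_i-\bar q)$ and $\alpha_i':=2D(q_i'-\bar q)$. Let $\Delta$ be the sum of $\alpha_iA_i+\alpha_i'A_i'$ over all steps of all probes. It differs from $x-c$ by at most $U/K$ in each entry, so
$$\|\Delta\|_\infty\le\delta:=10U^4/\sqrt K\le\kappa/U^2.$$

The entry of $\Delta$ on $(f_i',f_i)$ is $\alpha_i+\alpha_i'$. Its entry on $(o,p_i)$ is $\omega_i\alpha_i'-\omega_{i+1}\alpha_{i+1}'$, with indices modulo $\ell$. Consequently any two of the $2\ell$ numbers
$$-\omega_i\alpha_i,\qquad\omega_i\alpha_i'\qquad(i=1,\dots,\ell)\tag{2}$$
differ by at most $(\ell+1)\delta\le U\delta\le1$. We take $\lambda$ to be one of these numbers. The choice is arbitrary except where Step 3 specifies it.

On an arc $a$ of $H^+$, the entry $\Delta_a$ is the sum of the $\alpha_i$ over all steps of all probes that use $a$. Each $\alpha_i$ is within $U\delta$ of $-\omega_i\lambda$, and there are at most $U/5$ steps. Thus
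$$\Big\|\sum_j\lambda_j\zeta_j\Big\|_\infty\le\delta+U^2\delta/5\le\kappa,$$
which is part 1.

*Step 3: signs.* Let $\bar q=1/2$ and $D=1$. Then the numbers (2) lie in $[-1,1]$. Suppose that $\tau(\zeta)>\eta$. By (1), for some $i$ either $\omega_i\tau(A_i)>s(A_i)$ or $-\omega_i\tau(A_i')>s(A_i')$.

In the first case, all users of the pair $(v^-,f_i)$ strictly prefer the short path if $\omega_i=1$, and the long path if $\omega_i=-1$. Hence $-\omega_i\alpha_i=1$. In the second case, the same argument gives $\omega_i\alpha_i'=1$. Choose this number as $\lambda$. The case $\tau(\zeta)<-\eta$ is symmetric. This proves part 2.

*Step 4: indifference.* Under the assumptions of part 3, all $q_i$ and $q_i'$ are within $\theta/2\le1/24$ of $\bar q$. Thus every pair of the probe uses both of its paths.

If $s(A_i)>0$, then the users with weights below the root of $(\tau+ws)(A_i)=0$ take the long path, and those above it take the short path. The root is therefore the $q_i$-quantile $w_i$ of $G$. If $s(A_i)=0$, then $\tau(A_i)=0$. In both cases $(\tau+w_is)(A_i)=0$. The same holds for $A_i'$ and the $q_i'$-quantile.

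In the uniform setting these quantiles are within $\theta$ of $w$. In the mixed setting they equal $w$, because the quantile of $G_{\rm m}$ is $0$ on $(0,1/3)$ and $1$ on $(2/3,1)$. Part 3 now follows from (1). ∎

### Proof of Lemma 5

In the mixed setting let $P':=P$. In the uniform setting let $P'(\sigma):=4P(\sigma)+X\sigma$. By inserting copying steps, arrange $P'$ in layers $0,\dots,h$, with $2^h\ge2X$. Layer $0$ consists of the inputs, each step uses only the preceding layer, and the outputs are distinct steps of layer $h$. The size remains $B^{O(1)}$.

Let $J$ be the sum of the absolute values of the coefficients, and let $C$ be the least power of two with $C\ge2J+4$. Let $w^-$ and $w^+$ be the $1/4$- and $3/4$-quantiles of $G$. Choose integers $T\ge T'\ge1$ as follows.

| Setting | $w^-$ | $w^+$ | $T'$ | $T$ |
|---|---|---|---|---|
| Mixed | $0$ | $1$ | $1$ | $1$ |
| Uniform | $1/4$ | $3/4$ | $2B$ | $T'+\log_2(C^h/(2X))$ |

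*Construction.* Identify each register with the incidence vector of its four-cycle. For each $e$, create registers $g^\pm_{e,1},\dots,g^\pm_{e,T}$, and write $g^\pm_{e,0}:=z_e$. Input $e$ is *represented* by $g^+_{e,T}-g^-_{e,T}$. Each step of the program is represented by a register of its own. Let $y_e$ be the register of output $e$.

We refer to the $z_e$ and the registers as *basic cycles*. Each is traced by a closed walk from $u$, which for a register is its four-cycle. An integer combination of basic cycles is traced by concatenating these walks and their reversals. Attach the following probes.

- **Amplifiers.** For $i=1,\dots,T$, attach a probe for $g^\pm_{e,i}-2g^\pm_{e,i-1}$. Its share is $1/4$ for the sign $-$ and $3/4$ for the sign $+$. Its strength is $13\cdot4^TC\Lambda$, where $\Lambda$ is the greatest length of an amplifier walk.
- **Gates.** For a step with register $y$, let $L_1,L_2,L_3$ be its three linear combinations, applied to the representing vectors. Attach probes for $Cy-L_1$, $Cy-L_2$, and $Cy-L_3$, each with share $1/2$ and strength $1$.
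- **Outputs.** Attach a probe for $g^-_{e,T'}-y_e$, with share $1/2$ and strength $1$.

Let $\kappa:=2^{-T-2}$ and $K:=100U^{12}/\kappa^2$. Since $T=B^{O(1)}$, and $T=1$ in the mixed setting, the network and its data have the stated sizes.

The walks of the gate and output probes use only registers. Hence their numbers $\eta_j$ are at most $\eta^*$, where $\eta^*:=52(C+2J)$ in the uniform setting and $\eta^*:=0$ in the mixed setting.

Fix an equilibrium, and take the numbers $\lambda_j$ of Lemma 4. Each basic cycle has an arc on which it equals $1$ and all other basic cycles vanish. Thus part 1 of Lemma 4 gives, for every basic cycle $g$,
$$\Big|\sum_j\lambda_j\cdot(\text{coefficient of }g\text{ in }\zeta_j)\Big|\le\kappa.\tag{3}$$
By part 2, all gate and output probes have $|\lambda_j|\le1$.

*Amplifiers.* Fix $e$ and a sign. Let $\lambda_i$ belong to the $i$th amplifier, and put $\lambda_{T+1}:=0$. Relation (3) for $g^\pm_{e,i}$ gives
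$$|\lambda_i|\le2|\lambda_{i+1}|+J+1+\kappa\le2|\lambda_{i+1}|+C.$$
Hence $|\lambda_i|+1\le2^TC$, and part 3 of Lemma 4 applies with $\theta=2^{-T}/(13\Lambda)$. It shows that $|(\tau+w^\pm s)(g^\pm_{e,i}-2g^\pm_{e,i-1})|$ is at most $2^{-T}$ in the uniform setting, and is zero in the mixed setting.

A register $g$ has $|s(g)|\le2$ in the uniform setting and $s(g)=0$ in the mixed setting. Therefore, in both settings,
$$\big|\tau(g^\pm_{e,i})-2^i\big(\tau(z_e)+w^\pm\sigma_e\big)\big|\le\eta^*\qquad(i=1,\dots,T).\tag{4}$$
Let $\Gamma:=2^T(w^+-w^-)$. Subtracting the two cases of (4) for $i=T$ gives
$$\big|\tau(g^+_{e,T}-g^-_{e,T})-\Gamma\sigma_e\big|\le2\eta^*.\tag{5}$$
Thus the inputs are read correctly, whatever the values $\tau(z_e)$ are.

*Gates.* Consider a step with register $y$. By (3) for $y$, the numbers $\lambda_j$ of its three probes have a sum of absolute value at most $(J+1+\kappa)/C<1$.

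Suppose that $C\tau(y)$ exceeded the median of $\tau(L_1),\tau(L_2),\tau(L_3)$ by more than $\eta^*$. Then part 2 of Lemma 4 would make two of these numbers equal to $1$, and their sum with the third would be at least $1$. The opposite inequality is excluded in the same way. Hence
$$\big|C\tau(y)-\operatorname{med}\{\tau(L_1),\tau(L_2),\tau(L_3)\}\big|\le\eta^*.$$

We claim that if a vector $y$ represents a value $V$ in layer $i$ of $P'(\sigma)$, then $|\tau(y)-\Gamma C^{-i}V|\le2\eta^*$. For $i=0$ this is (5). The median is positively homogeneous and $1$-Lipschitz in the maximum norm. Thus the error in the next layer is at most $(\eta^*+2J\eta^*)/C\le2\eta^*$, which proves the claim. In particular,
$$\big|\tau(y_e)-\Gamma C^{-h}P'_e(\sigma)\big|\le2\eta^*.\tag{6}$$

*Outputs.* Fix $e$. Add the sums in (3), with multiplier $1$ for $z_e$ and multiplier $2^i$ for each $g^\pm_{e,i}$, $i=1,\dots,T$. Every amplifier cancels. Every gate probe cancels too, because it involves these cycles only through $g^+_{e,T}-g^-_{e,T}$.

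Only the output probe of $e$ remains, and its number satisfies $2^{T'}|\lambda|\le2^{T+2}\kappa=1$. Thus $|\lambda|<1$, and part 2 of Lemma 4 gives $|\tau(g^-_{e,T'})-\tau(y_e)|\le\eta^*$. Together with (4) and (6), this yields
$$\big|2^{T'}\big(\tau(z_e)+w^-\sigma_e\big)-\Gamma C^{-h}P'_e(\sigma)\big|\le4\eta^*.\tag{7}$$

In the mixed setting, (7) says that $\tau(z_e)=C^{-h}P_e(\sigma)$. This is part 2 of the lemma, with $\varepsilon=XC^{-h}\le1$.

In the uniform setting, $2^{-T'}\Gamma C^{-h}=1/(4X)$. The terms $\sigma_e/4$ cancel, and (7) gives
$$|\tau(z_e)-P_e(\sigma)/X|\le4\eta^*2^{-2B}\le2^{-B}.$$
This is part 1. ∎

### Proof of Theorems 1 and 2

Apply Lemma 5 to the program of Lemma 3. There is a constant $C_0$ such that $B^{C_0}$ bounds the number of arcs, the bit lengths in the uniform setting, and $K$, the data, and their reciprocals in the mixed setting. Given $n$, take the largest $k$ with $B^{C_0}\le n$. For a sufficiently small constant $\gamma>0$,
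$$B^{k-1}\ge n^{\gamma\log n},\qquad(2k+1)/B\le n^{-\gamma},\qquad2^{-B/2}\le e^{-n^\gamma}.$$
Assume that the event of Lemma 3 occurs. It depends only on the tolls of $H$.

In the uniform setting, the difference of two $u$–$v$ paths is a signed sum of at most $12BR$ of the cycles $z_e$. Hence the errors in Lemma 5 change any difference of path costs by at most $12BR\,2^{-B}<1/(BX)$. In every equilibrium, almost all users of $(u,v)$ with weights in a good interval therefore take the path of that interval.

A set of at most $B^{k-1}$ paths contains the paths of good intervals of total length at most $1/B$. The weights outside the good intervals have mass at most $2k/B$. Thus the set carries at most a fraction $(2k+1)/B$ of the demand, which proves Theorem 1.

In the mixed setting, every $(1/n)$-perturbation is a $(1/K)$-perturbation. Hence in each of its equilibria, $\tau/\varepsilon$ satisfies the assumption of Lemma 3. The path of a good interval is then the unique shortest path for all weights $w$ such that $w/\varepsilon$ lies in that interval. These weights have positive mass under $G_{\rm m}$. Thus at least $B^{k-1}$ paths of $(u,v)$ are used, which proves Theorem 2. ∎

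### Proof of Proposition 1

Fix an OD pair. Let $\mathcal V$ consist of its origin, its destination, and the ends of the arcs with nonconstant travel time. Let $\nu:=|\mathcal V|\le2n_0+2$.

For $i,j\in\mathcal V$, consider the $i$–$j$ paths that use only arcs with constant travel time. The travel times of these paths do not depend on the tolls. By the result of Beier et al. (2007) stated in Section 2, applied to the tolls divided by $3$, these paths have $O(n^2)$ Pareto-optimal pairs of time and toll in expectation. Let $Z$ be $n_0$ plus the total number of these pairs over all $i,j$. Then $\mathbb EZ=O(\nu^2n^2)$.

Now fix the tolls and an equilibrium. For $w\ge0$, let $f_{ij}(w)$ be the least cost of such an $i$–$j$ path or of a single nonconstant arc from $i$ to $j$, with $f_{ii}=0$. These concave functions have at most $Z$ linear pieces in total.

We use the doubling argument behind Gusfield's bound. A sum or minimum of concave piecewise linear functions has at most as many pieces as its arguments have together. Hence the update $f_{ij}\leftarrow\min_l(f_{il}+f_{lj})$ multiplies the total number of pieces by at most $2\nu$. After $\lceil\log_2\nu\rceil$ updates, the $f_{ij}$ are the shortest path costs in the whole network. The least cost of the OD pair therefore has at most $(2\nu)^{\lceil\log_2\nu\rceil}Z$ pieces.

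Users whose weights lie in the interior of the same piece, or at the same endpoint of a piece, have the same set of shortest paths. By Carathéodory's theorem, each such group can be reassigned to at most $n+1$ of these paths without changing any arc flow. Doing this for every OD pair gives an equilibrium. In it, the given pair uses at most $3(n+1)(2\nu)^{\lceil\log_2\nu\rceil}Z$ paths, and the expectation of this bound is $n^3\,n_0^{O(\log n_0)}$. ∎
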